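# When Is Edge Deletion Necessary? A Kesten–Stigum Barrier for Black-box Smoothing Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-interception smoothing certifies Graph Neural Networks (GNNs) by ablating nodes and deleting edges. Only the second mechanism uses the graph. We ask whether it is ever needed, or whether a black-box certificate can catch up once its noise and base classifier are chosen optimally. For labels broadcast along a $d$-ary receptive field with $n$ leaves, the answer depends on the second eigenvalue $\lambda$ of the label transition matrix. If $d\lambda^2>1$, ablation alone certifies $n^{\Omega(1)}$ nodes with accuracy above chance. If $d\lambda^2<1$, ablation certifies only $O(1)$ nodes, whatever the base classifier. Any other independent noise, with any black-box certificate using $N$ votes, certifies only $O(\log N)$ nodes. Edge deletion still certifies $n^{\Omega(1)}$ nodes with $O(1)$ votes, throughout the interior of the region where classification is possible at all. In an explicit example it reaches 99% certified accuracy at radius $n^{1-\varepsilon}$, while ablation is at chance level at constant radius. The barrier comes from a structural result: below the threshold, strong independent noise turns every base classifier into an almost linear one.

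## 1 Introduction

A message-passing GNN can only be influenced by nodes whose messages reach the target node. Scholten et al. (2022) turn this into a gray-box certificate. They ablate nodes and delete edges at random, and bound the probability that an adversarial message survives. Ablation is valid for any classifier (Levine and Feizi, 2020), whereas edge deletion protects against feature attacks only because the classifier passes messages. In their experiments, edge deletion improves the tradeoff between accuracy and robustness to distant attackers.

Those experiments compare particular trained architectures, so they do not show that the gain is inherent. Indeed, there is a simple reason to doubt it. On a tree, deleting edges with probability $p_d$ lets a message from distance $k$ through with probability $(1-p_d)^k$. Ablation can be tuned to the same probability, and then it certifies a comparable radius from the same votes.

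Can a better base classifier, or better noise, make edge deletion redundant? We answer this in the broadcast model, the standard model of long-range label correlations on trees. The table shows the radius that can be certified with accuracy above chance.

| Regime | Black-box certificates | Message interception |
|---|---|---|
| $d\lambda^2>1$ | $n^{\Omega(1)}$ | $n^{\Omega(1)}$ |
| $d\lambda^2<1$, interior of the reconstructible region | $O(1)$ for ablation, $O(\log N)$ for any independent noise | $n^{\Omega(1)}$, up to $n^{1-\varepsilon}$ |
| not reconstructible | none | none |

The middle regime occurs in the simplest homophilic model as soon as there are five classes.

Our main contributions are:

- A linearization theorem for smoothed classifiers on correlated, tree-structured data (Theorem 1).
- A limit on black-box certificates that holds for all base classifiers and all independent noise distributions, including hierarchical smoothing, a later generalization of ablation (Theorem 2).
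- Gray-box certificates that exceed this limit exponentially in the depth (Theorems 3 and 4). To our knowledge, this is the first separation between gray-box and black-box smoothing that survives optimizing both the base classifier and the independent noise.

## 2 Preliminaries and Background

**Data model.** The receptive field of the target node $v$ is a complete $d$-ary tree of depth $k\ge1$, with $d\ge2$ and edges directed towards the root $v$. Each node $u$ has a label $\sigma_u\in[C]=\{1,\dots,C\}$. The label $\sigma_v$ is uniform, so chance accuracy is $1/C$. Each child of a node with label $a$ independently receives label $b$ with probability $M_{ab}>0$. The $n=d^k$ leaves have features $X_w=\sigma_w$, and the other nodes have uninformative features. The task is to predict $\sigma_v$ from $X\in[C]^n$.

Let $\pi$ be the stationary distribution of $M$, and let $\lambda$ be the second largest modulus of its eigenvalues. The *Kesten–Stigum threshold* is $d\lambda^2=1$ (Kesten and Stigum, 1966). Write $\mathbb P_a$ for the law of $X$ given $\sigma_v=a$. We call $M$ *reconstructible* if
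$$\kappa(M)\triangleq\inf_k\max_{a,b}\mathrm{TV}(\mathbb P_a,\mathbb P_b)>0 .$$
Otherwise no classifier beats chance as $k\to\infty$, even without an adversary. Throughout, $c$ denotes a constant that depends only on $(M,d)$ and may grow from line to line.

**Threat model.** Following the distance-restricted evaluation of Scholten et al. (2022), the adversary controls up to $\rho$ nodes at distance $k$. Thus $B_\rho(x)$ is the Hamming ball of radius $\rho$ in $[C]^n$. Our negative results hold for this adversary. Our positive results also allow arbitrary feature vectors and attacks on inner nodes, whose features our GNNs ignore.

**Smoothed classifiers.** For a smoothing distribution $\phi$ and a possibly randomized base classifier $f$, let $p_y(x)=\mathbb P(f(\phi(x))=y)$. The smoothed classifier is $g(x)=\arg\max_y p_y(x)$, with a fixed rule for ties. The *certified accuracy* at radius $\rho$ is the probability that the class $\sigma_v$ is predicted and certified on $B_\rho(X)$.

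**Interception and ablation certificates.** Interception smoothing independently deletes edges with probability $p_d$ and ablates nodes with probability $p_a$. Let $\Delta$ be the maximum, over sets of at most $\rho$ leaves, of the probability that a message from the set reaches $v$. Scholten et al. (2022, Corollary 1) certify class $y$ if
$$p_y(x)-\max_{y'\ne y}p_{y'}(x)>2\Delta. \tag{1}$$
On our tree, $\Delta\le\rho\Delta_1$ with $\Delta_1=(1-p_a)(1-p_d)^k$.

An *ablation certificate* is condition (1) for a random mask drawn independently of $x$, where every unmasked leaf counts as reaching $v$. We consider two kinds of masks. *Independent* masks may use a different probability at each leaf. *Exchangeable* masks have a law that is invariant under permutations of the leaves. They include the fixed-size masks of Levine and Feizi (2020).

**Black-box certifiers.** A smoothing distribution is *node-wise* if $\phi(x)=\bigotimes_w K_w(x_w)$, where the $K_w(a)$ are probability measures on an arbitrary space. The *sensitivity* of leaf $w$ is
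$$\tau_w\triangleq\max_{a,b}\mathrm{TV}(K_w(a),K_w(b)).$$
For ablation, $\tau_w$ is the probability of keeping $w$.

A *black-box certifier* receives $x,\phi,\rho$ and $N$ independent votes $f(\phi(x))$. It outputs a class or abstains. It has *level* $\alpha$ if, for every $x$ and every randomized $f$, the probability of outputting a class $y$ with $g\not\equiv y$ on $B_\rho(x)$ is at most $\alpha$. This covers the Neyman–Pearson certificates of Cohen et al. (2019), Lee et al. (2019) and Bojchevski et al. (2020), as well as hierarchical smoothing (Scholten et al., 2023).

## 3 Provable Limits of Black-box Certificates

To certify many nodes, a black-box certificate needs noise of low sensitivity. Our first result describes what such noise does to a classifier.

**Theorem 1 (Linearization).** *Let $d\lambda^2<1$. There are constants $\tau_0,c>0$, independent of $k$, with the following property. Let $\phi$ be node-wise with $\tau_w\le\tau\le\tau_0$ for all $w$, and let $|F|\le1$. Then*
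$$\mathbb E\,F(\phi(x))=\ell_0+\sum_w\ell_w(x_w)+r(x),$$
*where $|\ell_w|\le2\tau$ and $\mathbb E_a[r(X)^2]\le c\tau^2$ for every $a$.*

*Proof sketch* (Proof in Appendix A). For independent features, interactions of order $j$ have size $O(\tau^{j/2})$ by the Hoeffding decomposition. We apply this decomposition at every node, conditionally on its label. The errors caused by the conditioning are summable over the levels because $d\lambda^2<1$. ∎

The linear part can fluctuate on the scale $\sqrt\tau$. All interactions together are of order $\tau$, which is the amount by which a *single* adversarial node can move the class probabilities.

**Special case of uniform ablation.** Here $\tau=1-p_a$ and $\Delta=1-p_a^\rho$ for $\rho\le n$. Condition (1) forces $\rho\tau<1$ and a gap of at least $\rho\tau$. By Theorem 1 and Chebyshev's inequality, there is a linear classifier on the one-hot features that agrees with all predictions certified at radius $\rho\ge1/\tau_0$, outside an event of probability $c/\rho^2$. The expressive power of the base GNN is therefore lost.

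**General case.** Below the threshold, almost linear classifiers cannot identify the root. This gives our main negative result.

**Theorem 2 (Black-box barrier).** *Let $d\lambda^2<1$. There is a constant $c$ such that the following hold for every depth $k$ and every randomized base classifier.*

*(a) For independent or exchangeable masks and $\rho\ge c$, the ablation certificate with exact class probabilities has certified accuracy at most*
$$1/C+c\,e^{-k/c}.$$

*(b) For any node-wise smoothing distribution and $\rho\ge c\log(2N)$, every black-box certifier of level $\alpha$ with $N$ votes has certified accuracy at most*
$$1/C+2\alpha+c\log(2N)\,e^{-k/c}.$$

*Proof sketch* (Proof in Appendix B). A certificate requires a gap of order $\max_w\tau_w$, and it requires all but a few leaves to have low sensitivity. We couple two trees with different root labels. Under this coupling, the linear part and the remainder each change by an exponentially small fraction of their natural scale. So a gap of the required size is rarely reversed. ∎

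Theorem 2 also applies when edges are deleted but the certificate ignores the interception of messages, since the deletions are then internal randomness of $f$. In particular, it applies to the smoothed GNNs constructed below whenever they are certified as black boxes.

## 4 Provable Gains of Gray-box Certificates

Above the threshold, edge deletion is not needed for an exponentially growing radius. So the threshold in Theorem 2 is sharp.

**Proposition 1.** *Let $d\lambda^2>1$. For every $k$ there is a GNN with randomized readout for which ablation with $1-p_a=(d\lambda^2)^{-k}$ has certified accuracy at least $1/C+1/c$ at radius $\lfloor(d\lambda^2)^k/c\rfloor$.*

Edge deletion does not stop at this threshold. For $s\in(0,1)$, let $M_s\triangleq sM+(1-s)\mathbf 1\pi$ be the transition matrix that redraws the label from $\pi$ with probability $1-s$.

**Theorem 3 (Edge deletion).** *Suppose $\kappa\triangleq\kappa(M_s)>0$ for some $s<1$. This holds for every $M$ in the interior of the set of reconstructible matrices. For every $k$ there is a $k$-layer GNN with randomized readout for which interception smoothing with $p_d=1-s$ and $p_a=0$ has*
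$$\text{certified accuracy}\ \ge\ \frac{1+\kappa/2}{C}\qquad\text{at radius}\qquad\rho=\Big\lfloor\frac{\kappa}{16}\,s^{-k}\Big\rfloor .$$

Proofs in Appendix C. In both results, condition (1) holds with a slack independent of $k$. The number of votes needed to verify it at a fixed confidence is therefore independent of $k$ as well.

The two mechanisms differ in the shape of what survives. After edge deletion, the surviving leaves form a branching subtree, so labels can be decoded at every level. After ablation with the same $\Delta_1$, a typical surviving leaf has no close surviving relative.

## 5 Discussion

**Scope of the barrier.** Theorem 2 does not say that robust classifiers are missing, since Theorem 3 constructs them. It says that independent noise and exchangeable masks cannot certify them. Masks that remove whole subtrees would reproduce edge deletion, so the essential resource is knowledge of the graph. We do not cover input-dependent noise, or certifiers that use more than votes, such as that of Mohapatra et al. (2020).

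**Limitations of the data model.** All informative nodes are at distance $k$ and can be attacked. An assumption of this kind is needed, because a shallow GNN that reads only trusted nearby nodes is trivially robust to distant attacks. Our separation is asymptotic in depth, and the constants are not optimized. It makes no numerical prediction for two-layer networks.

**Boundary cases.** We leave open the case $d\lambda^2=1$, as well as reconstructible matrices for which no $M_s$ with $s<1$ is reconstructible.

## 6 Evaluation on Explicit Data Models

We now evaluate the bounds on two families (Proofs in Appendix D).

**Homophilic labels.** The Potts matrix is $M=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/C$ with $0<\lambda<1$. It is reconstructible above a threshold $\lambda^+(C,d)$ and not below it. We use two known facts. First, $\lambda^+<d^{-1/2}$ whenever $C\ge5$ (Sly, 2011, Theorem 1.2). Second, for fixed $d$ and $\lambda$ with $d\lambda>1$, the matrix is reconstructible for all large $C$ (Mossel, 2001).

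**Corollary 1.** *Let $M$ be a Potts matrix with $\lambda^+<\lambda<d^{-1/2}$, so that Theorem 2 applies.*

1. *For every $b\in(1,\lambda/\lambda^+)$, edge deletion certifies radius $\Omega(b^k)$ with accuracy $1/C+\Omega(1)$.*
2. *The same holds for any fixed $b\in(1,d\lambda)$ once $C$ is large enough.*
3. *Every classifier has robust accuracy at most $1/C+(d\lambda)^k/\rho$ at radius $\rho$.*

With many classes, the gray-box certificate thus approaches the best growth rate that any defense can achieve.

**Almost linear radius.** The separation can be nearly as large as the receptive field, and it can hold at high accuracy.

**Theorem 4.** *For every $\varepsilon>0$ there are $d$ and a positive matrix $M$ with $d\lambda^2<1$ and $C\ge100$ such that, for every $k$, an explicit GNN under edge deletion has certified accuracy at least $0.99$ at radius $\lfloor n^{1-\varepsilon}/4\rfloor$.*

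On the same data, Theorem 2 puts ablation at chance level at constant radius.

## 7 Related Work

**Certificates for GNNs.** The closest work is that of Scholten et al. (2022), whose certificate we use unchanged. They prove that independent masks give a smaller $\Delta$ than fixed-size masks, and they show the benefit of edge deletion for the robustness-accuracy tradeoff experimentally. Hierarchical smoothing (Scholten et al., 2023) generalizes ablation and additive noise. It is node-wise, so Theorem 2(b) applies to it.

**Gray-box certificates and limits of smoothing.** Schuchardt and Günnemann (2022) use invariances to improve on black-box certificates for a given model and noise. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound certifiable $\ell_p$ radii for large $p$ in terms of the noise magnitude and the dimension. Our bound concerns certified accuracy against sparse attacks, and it places no restriction on the magnitude of the noise.

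**Reconstruction on trees.** Below the threshold, label counts are uninformative (Mossel and Peres, 2003), and so is one sufficiently noisy copy of the leaves (Janson and Mossel, 2004). The latter result motivated ours, and our recursion for $\delta_h$ in Appendix A is a version of their argument. It does not imply Theorem 2, because $g$ averages over all noisy copies of the same clean input, and (1) can certify gaps as small as $2\rho/n$. Lee (2026) studies independent leaf noise when the alphabet grows.

Huang and Mossel (2025) show that polynomials of degree $n^{\Omega(1)}$ have vanishing correlation with the root below the threshold. They also use operator norms of tensor products. A correlation bound does not by itself control the sign of a function, which is what a majority vote uses. Baranwal (2026) combines second moments with anti-concentration to control the sign of one specific linear message-passing rule. Our Lemma 2 follows the same pattern. Splitting variances level by level is standard in the analysis of Glauber dynamics on trees (Martinelli et al., 2004).

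Hopkins and Li (2024) study adversarial leaves for binary labels above the threshold, and item 3 of Corollary 1 is their coupling argument. The matrix in Theorem 4 is a variant of the polynomial channels of Mossel (2001).

## 8 Conclusion

Edge deletion is redundant for exponential radii above the Kesten–Stigum threshold. Below it, no choice of base classifier and independent noise lets a black-box certificate replace it. The noise that such a certificate needs makes the classifier almost linear, whereas deleting edges preserves the local redundancy on which nonlinear message passing relies. Extending the comparison to graphs with cycles, and to informative nodes at several distances, is a natural next step.

## A Proof of the Linearization Theorem (Section 3)

In Appendices A and B we assume $d\lambda^2<1$. Let $m=\min_{a,b}M_{ab}$ and $\beta=\sqrt{1-m}$. Fix $\theta>\lambda$ with $\gamma\triangleq\sqrt d\,\theta<1$, and fix $\xi\in(\max\{\beta,\gamma\},1)$. On $\{z\in\mathbb R^C:\pi z=0\}$, the Euclidean norm $|z|^2=\sum_{j\ge0}\theta^{-2j}\|M^jz\|_2^2$ satisfies $|Mz|\le\theta|z|$.

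**Coupling.** We generate two labelings $\sigma,\sigma'$, with leaves $X,X'$, from a given pair of root labels. If a node has labels $(a,b)$, its children independently draw their pairs from a maximal coupling of the rows $M_{a\cdot}$ and $M_{b\cdot}$. Once the labels agree, they agree on the whole subtree. Moreover,
$$\mathbb P(\sigma_u=y,\ \sigma'_u\ne y\mid\text{parent labels }a,b)=M_{ay}-\min\{M_{ay},M_{by}\}\le\beta^2M_{ay}.\tag{2}$$
In particular, the labels of a node at depth $j$ disagree with probability at most $\beta^{2j}$.

We prove the following stronger form of Theorem 1.

**Proposition 2.** *There are $\tau_0\in(0,1)$ and $c_0$ such that, under the assumptions of Theorem 1, $G(x)=\mathbb EF(\phi(x))$ has a decomposition $G(x)=\ell_0+\sum_w\ell_w(x_w)+r(x)$ with*
$$\pi\ell_w=0,\qquad|\ell_w|\le2\tau,\qquad\|r(X)\|_2\le c_0\tau,\qquad\|r(X)-r(X')\|_2\le c_0\tau\xi^k\tag{3}$$
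*for every pair of root labels.*

We call a function satisfying (3) *$\tau$-linear*. If each $G_j$ is $\tau_j$-linear and $t_j\ge0$, then $\sum_j t_jG_j$ is $(\sum_j t_j\tau_j)$-linear.

### A.1 Norms of random measures

For a random signed measure $S$ and a probability measure $\mu$, write $S(F)=\int F\,dS$ and
$$\|S\|_\mu^2\triangleq\sup\{\mathbb E[S(F)^2]:\mu(F^2)\le1\}.$$
This is the squared operator norm of $F\mapsto S(F)$. Hence $\|S\otimes S'\|_{\mu\otimes\mu'}=\|S\|_\mu\|S'\|_{\mu'}$ for independent $S,S'$. For deterministic $S$ we have $\|S\|_\mu^2=\int(dS/d\mu)^2d\mu$, which is convex in $\mu$. All densities below exist and are bounded: each $S$ is a linear combination of the finitely many smoothing distributions on a subtree, and each $\mu$ is a mixture of all of them with positive weights.

For a deterministic family $S=(S_y)_{y\in[C]}$ with $\sum_y\pi_yS_y=0$, put $\|S\|_\mu^2=\int|dS/d\mu|^2d\mu$, using the norm $|\cdot|$ above. This is again convex in $\mu$. The norm $\|S\|_\mu$ is within a constant factor of $\max_y\|S_y\|_\mu$, and $\|MS\|_\mu\le\theta\|S\|_\mu$.

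For $I\subseteq[d]$ we abbreviate $\mu_I=\bigotimes_{i\in I}\mu_i$ and $\mu_{-i}=\mu_{[d]\setminus\{i\}}$, and likewise for other measures.

**Lemma 1.** *Let $\omega_1,\dots,\omega_d$ be independent and let $\mu=\bigotimes_i\mu_i$. For each nonempty $I\subseteq[d]$, let $S^I$ be a linear combination of products $\bigotimes_{i\in I}S_i$, in which each $S_i$ is a function of $\omega_i$ with mean zero and total mass zero. Then*
$$\Big\|\sum_IS^I\otimes\mu_{I^c}\Big\|_\mu\le\max_I\|S^I\|_{\mu_I}.$$

*Proof.* Let $F=\sum_JF_J$ be the Hoeffding decomposition under $\mu$. The factor $\mu_{I^c}$ annihilates $F_J$ unless $J\subseteq I$. The zero masses annihilate $F_J$ unless $J\supseteq I$. So the term indexed by $I$ maps $F$ to $S^I(F_I)$. These random variables are orthogonal, as one sees by averaging over an $\omega_i$ with $i$ in exactly one of two index sets. Since $\sum_I\mu(F_I^2)\le\mu(F^2)$, the claim follows. ∎

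### A.2 Proof of Proposition 2

**Step 1: The decomposition.** For a node $u$, let $\Phi_u=\bigotimes_wK_w(X_w)$, where $w$ ranges over the leaves of its subtree. Let $\nu_u$ be the mean of $\Phi_u$ when $\sigma_u\sim\pi$. Define
$$L_w=\Phi_w-\nu_w\ \text{ at a leaf},\qquad L_u=\sum_{i=1}^dL_i\otimes\nu_{-i}\ \text{ at a node with children }1,\dots,d,$$
and set $R_u=\Phi_u-\nu_u-L_u$. Both $L_u$ and $R_u$ have total mass zero, and both have mean zero when $\sigma_u\sim\pi$. Primes denote the same objects evaluated at $X'$.

Unrolling the recursion, $L_v$ is a sum over leaves $w$ of $K_w(X_w)-\nu_w$ tensored with a fixed probability measure. Thus $L_v(F)=\sum_w\ell_w(X_w)$ with $\pi\ell_w=0$ and $|\ell_w|\le2\tau$. We take $\ell_0=\nu_v(F)$ and $r(X)=R_v(F)$. It remains to bound $R_v$ and $R_v-R_v'$.

**Step 2: The quantities to be tracked.** For $u\ne v$, let $\nu_{u,y}$ and $E_{u,y}$ be the means of $\Phi_u$ and $R_u$ given that the *parent* of $u$ has label $y$. Put $D_{u,y}=\nu_{u,y}-\nu_u$. The families $D_u$ and $E_u$ have $\pi$-average zero.

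Now condition on parent labels $(a,b)$, and let a bar denote subtraction of the conditional mean. Define the following norms with respect to $\nu_{u,a}$, each maximized over $a,b$ and all nodes $u$ of height $h$:
$$\delta_h=\|D_u\|,\qquad A_h=\|\bar\Phi_u\|,\qquad A_h^*=\|\bar\Phi_u-\bar\Phi_u'\|,$$
$$e_h=\|E_u\|,\qquad B_h=\|\bar R_u\|,\qquad B_h^*=\|\bar R_u-\bar R_u'\|.$$
Let $W_h=A_h+A_h^*+B_h+B_h^*$.

At a leaf we have $\nu_{w,a}\ge mK_w(y)$ for every $y$. So $K_w(y)-K_w(y')$ has density at most $1/m$ in absolute value, and $L^1$ norm at most $2\tau$. Its squared norm is therefore at most $2\tau/m$. Each of $D_{w,y},\bar\Phi_w,\bar\Phi'_w$ is a convex combination of such differences, and $R_w=0$. Hence
$$\delta_0,A_0,A_0^*\le c\sqrt\tau,\qquad e_0=B_0=B_0^*=0.$$

In Steps 3–5, $u$ is a node with children $1,\dots,d$ of height $h$, and we assume $\delta_h\le1$ and $W_h\le1/2$. For a label $a$, put $\mu_i=\nu_{i,a}$ and $\mu=\mu^a=\bigotimes_i\mu_i$. Expanding the tensor products gives, for all $I$ and $b$,
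$$\|\nu_I-\mu_I\|_{\mu_I}\le c\delta_h,\qquad\|\nu_{I,b}-\mu_I\|_{\mu_I}\le c\delta_h.\tag{4}$$

**Step 3: Means.** We have
$$\mathbb E[\Phi_u\mid\sigma_u=y]=\bigotimes_i(\nu_i+D_{i,y})=\nu_{[d]}+\sum_iD_{i,y}\otimes\nu_{-i}+U_y,$$
where $U_y=\sum_{|I|\ge2}D_{I,y}\otimes\nu_{I^c}$ satisfies $\|U_y\|_\mu\le c\delta_h^2$. Averaging over $y\sim\pi$ gives $\nu_u=\nu_{[d]}+U$, with $U=\sum_y\pi_yU_y$. Also $\mathbb E[L_i\mid\sigma_u=y]=D_{i,y}-E_{i,y}$. Therefore
$$\hat D_y\triangleq\mathbb E[\Phi_u\mid\sigma_u=y]-\nu_u=\sum_iD_{i,y}\otimes\nu_{-i}+U_y-U,$$
$$\hat E_y\triangleq\mathbb E[R_u\mid\sigma_u=y]=\sum_iE_{i,y}\otimes\nu_{-i}+U_y-U.$$
Replace $\nu_{-i}$ by $\mu_{-i}$ using (4). The $d$ summands then become orthogonal, because $D_{i,y}$ and $E_{i,y}$ have total mass zero. Thus
$$\|\hat D\|_\mu\le\sqrt d\,\delta_h+c\delta_h^2,\qquad\|\hat E\|_\mu\le\sqrt d\,e_h+c\delta_h(e_h+\delta_h).\tag{5}$$
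For $u\ne v$, each $\nu_{u,a}=\sum_yM_{ay}\mu^y$ is a mixture of such measures $\mu$. By convexity, (5) also holds with respect to $\nu_{u,a}$. Since $D_u=M\hat D$ and $E_u=M\hat E$,
$$\delta_{h+1}\le\gamma\delta_h+c\delta_h^2,\qquad e_{h+1}\le\gamma e_h+c\delta_h(e_h+\delta_h).\tag{6}$$

**Step 4: Fluctuations given the labels of $u$.** Condition on $(\sigma_u,\sigma'_u)=(a,b)$, and let a tilde denote subtraction of the conditional mean. The $d$ coupled subtrees are independent, and
$$\tilde\Phi_u=\sum_{I\ne\emptyset}\bar\Phi_I\otimes\mu_{I^c},\qquad\tilde\Phi'_u=\sum_{I\ne\emptyset}\bar\Phi'_I\otimes\nu_{I^c,b},\qquad\tilde L_u=\sum_i(\bar\Phi_i-\bar R_i)\otimes\nu_{-i}.$$
The last formula also holds with primes. By (4), replacing every $\nu_{I^c,b}$ by $\mu_{I^c}$ and every $\nu_{-i}$ by $\mu_{-i}$ changes these expressions by at most $c\delta_hW_h$ in $\|\cdot\|_\mu$.

After this replacement, Lemma 1 applies. For $\tilde R_u=\tilde\Phi_u-\tilde L_u$, the terms are $S^{\{i\}}=\bar R_i$ and $S^I=\bar\Phi_I$ for $|I|\ge2$, and similarly for $\tilde R'_u$. By telescoping,
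$$\|\bar\Phi_I-\bar\Phi'_I\|_{\mu_I}\le|I|\,W_h^{|I|-1}A_h^*.$$
As $W_h\le1/2$, this is at most $A_h^*$ for all $I$, and at most $2W_hA_h^*$ for $|I|\ge2$. We obtain
$$\begin{aligned}\|\tilde\Phi_u\|_\mu&\le A_h,&\|\tilde R_u\|_\mu&\le\max\{B_h,W_h^2\}+c\delta_hW_h,\\\|\tilde\Phi_u-\tilde\Phi'_u\|_\mu&\le A_h^*+c\delta_hW_h,\quad&\|\tilde R_u-\tilde R'_u\|_\mu&\le B_h^*+2W_hA_h^*+c\delta_hW_h.\end{aligned}\tag{7}$$

**Step 5: Fluctuations given the labels of the parent.** Let $u\ne v$ and condition only on parent labels $(a,b)$. Let $S$ be one of $\Phi_u$, $R_u$, $\Phi_u-\Phi'_u$, $R_u-R'_u$, and let $T$ be its bound in (7). Take $F$ with $\nu_{u,a}(F^2)\le1$, and split the variance of $S(F)$ by conditioning on $(\sigma_u,\sigma'_u)$.

The expected conditional variance is at most $T^2\sum_yM_{ay}\mu^y(F^2)\le T^2$. The two differences vanish when $\sigma_u=\sigma'_u$, so for them (2) improves this bound to $\beta^2T^2$.

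Up to an additive constant, the conditional mean is $\hat D_{\sigma_u}(F)$ or $\hat E_{\sigma_u}(F)$, minus the corresponding value at $\sigma'_u$ for the differences. By (5), its standard deviation is at most $c\delta_h$ in the two cases involving $\Phi$. It is at most $c(e_h+\delta_h^2)$ in the two cases involving $R$.

With $z_h=\delta_hW_h+\delta_h^2+e_h$, this gives
$$\begin{aligned}A_{h+1}&\le A_h+c\delta_h,&B_{h+1}&\le\max\{B_h,W_h^2\}+cz_h,\\A^*_{h+1}&\le\beta A_h^*+c\delta_h,\quad&B^*_{h+1}&\le\beta B_h^*+2W_hA_h^*+cz_h.\end{aligned}\tag{8}$$

**Step 6: Solving the recursions.** Fix $\xi'\in(\gamma,\xi)$. For small $\tau_0$ we have $\gamma+c\delta_0\le\xi'$, so (6) gives $\delta_h\le c\sqrt\tau\,\xi^h\le1$. Then $e_{h+1}\le\xi'e_h+c\tau\xi^h$, and hence $e_h\le c\tau\xi^h$.

As long as $W_j\le1/2$ for all $j<h$, the left column of (8) gives $A_h\le c_1\sqrt\tau$ and $A_h^*\le c_1\sqrt\tau\,\xi^h$ for a constant $c_1$. We claim that $W_h\le(2c_1+1)\sqrt\tau$ for all $h$. Choose $\tau_0$ so that this bound is at most $1/2$, and assume the claim for all $j<h$. Then $z_j\le c\tau\xi^j$ and $W_jA_j^*\le c\tau\xi^j$ for $j<h$. The right column of (8) yields
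$$B_h\le c_2\tau,\qquad B_h^*\le c_2\tau\xi^h,$$
with $c_2$ independent of $h$ and $\tau$. Requiring $2c_2\sqrt{\tau_0}\le1$ closes the induction.

Finally, apply (5) and (7) at $u=v$, with $h=k-1$. Given root labels $(a,b)$, we have $R_v=\tilde R_v+\hat E_a$ and $R_v'=\tilde R'_v+\hat E_b$. So $\|R_v\|_\mu\le c\tau$ and $\|R_v-R_v'\|_\mu\le c\tau\xi^k$. Since $|F|\le1$ implies $\mu(F^2)\le1$, this proves (3). ∎

## B Proof of the Black-box Barrier (Section 3)

### B.1 Gaps are rarely reversed

**Lemma 2.** *Let $G$ be $\tau$-linear. For all root labels, all $t\in\mathbb R$ and all $\eta>0$,*
$$\mathbb P\big(G(X)\ge t+\eta,\ G(X')\le t\big)\le c\,(1+\tau^2/\eta^2)\,\xi^{k/4}.$$

*Proof.* Let $V^2=\sum_w\|\ell_w\|_\infty^2$ and $Y_w=\ell_w(X_w)-\ell_w(X'_w)$. Suppose $w$ and $w'$ have their lowest common ancestor $u$ at height $h\ge1$. Given the labels of $u$, the variables $Y_w$ and $Y_{w'}$ are independent. The conditional mean of $Y_w$ is $(M^h\ell_w)(\sigma_u)-(M^h\ell_w)(\sigma'_u)$. It vanishes if the labels agree, and is at most $c\theta^h\|\ell_w\|_\infty$ in absolute value otherwise. Thus
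$$|\mathbb E\,Y_wY_{w'}|\le c\,\beta^{2(k-h)}\theta^{2h}\|\ell_w\|_\infty\|\ell_{w'}\|_\infty ,$$
and this also holds for $w=w'$ with $h=0$. Cauchy–Schwarz within each subtree of height $h$ gives
$$\mathbb E\Big(\sum_wY_w\Big)^2\le c\sum_{h=0}^k\beta^{2(k-h)}\gamma^{2h}V^2\le c\,\xi^{2k}V^2.$$
Put $\epsilon=\xi^{k/2}$. Together with (3), we get $\|G(X)-G(X')\|_2\le c\epsilon^2(V+\tau)$.

If $V\le\tau/\epsilon$, this norm is at most $c\epsilon\tau$, and Chebyshev's inequality proves the claim.

Now let $V>\tau/\epsilon$, and put $z=\sqrt\epsilon\,V$. By Chebyshev's inequality, both $|G(X)-G(X')|\le z$ and $|r(X)|\le z$ hold outside an event of probability $c\epsilon$. When they hold, the event in the lemma implies
$$\Big|\ell_0+\sum_w\ell_w(X_w)-t\Big|\le2z.$$
Given the labels $\sigma$ at depth $k-1$, the summands are independent and bounded by $2\tau$. Each has variance at least $\frac m2\|\ell_w\|_\infty^2$, because every value of $X_w$ has probability at least $m$ and $\pi\ell_w=0$. The Berry–Esseen theorem bounds the probability of the last display by $c(z+\tau)/V\le c\sqrt\epsilon$. ∎

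Call a leaf *heavy* if $\tau_w>\tau_0$. The next lemma allows a few heavy leaves.

**Lemma 3.** *Let $\phi$ be node-wise with at most $H$ heavy leaves, and let $\tau=\max_w\tau_w$. Let $G(x)=\mathbb EF(\phi(x))$ with $|F|\le1$. For all root labels and all $\eta>0$,*
$$\mathbb P\big(G(X)\ge\eta,\ G(X')\le0\big)\le c\,(1+H+\tau^2/\eta^2)\,e^{-k/c}.$$

*Proof.* Condition on both labelings down to a depth $j<k$. The $J=d^j$ coupled subtrees rooted there are independent. Outside an event of probability $H\beta^{2j}$, the labels agree at the root of every subtree that contains a heavy leaf. Assume that they do.

Let $X^{(i)}$ use $X'$ on the first $i$ subtrees and $X$ on the rest, and put $t_i=\eta(1-i/J)$. If $G(X)\ge\eta$ and $G(X')\le0$, then the first $i\ge1$ with $G(X^{(i)})\le t_i$ satisfies
$$G(X^{(i-1)})\ge t_i+\eta/J,\qquad G(X^{(i)})\le t_i.$$
For a fixed $i$, this is impossible if the labels agree at the root of subtree $i$. Otherwise that subtree has no heavy leaf. Condition on both labelings outside it. As a function of its leaves, $G$ is then again the smoothing of a function bounded by $1$. So Proposition 2 and Lemma 2 apply, with depth $k-j$ and sensitivity bound $\min\{\tau,\tau_0\}$.

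Summing over $i$ bounds the total probability by
$$H\beta^{2j}+c\,d^{j}\,(1+d^{2j}\tau^2/\eta^2)\,\xi^{(k-j)/4}.$$
Take $j=\lfloor k/c'\rfloor$ for a sufficiently large constant $c'$. ∎

**Lemma 4.** *Let $P_1,\dots,P_C$ be real functions on $[C]^n$ and let $\eta>0$. Suppose that every difference $G=P_y-P_{y'}$ satisfies $\mathbb P(G(X)\ge\eta,\ G(X')\le0)\le\epsilon$ for all root labels. Then $P_{\sigma_v}(X)$ exceeds all other scores by at least $\eta$ with probability at most $1/C+C\epsilon$.*

*Proof.* The coupling with root labels $(y,1)$ shows that
$$\mathbb P_y(y\text{ leads by at least }\eta)\le\mathbb P_1(y\text{ is the unique maximizer})+C\epsilon.$$
The events on the right are disjoint for different $y$. Average over $y$. ∎

### B.2 Proof of Theorem 2(a)

Let $\rho\ge H\triangleq\lceil1/\tau_0\rceil$.

**Independent masks.** Put $\tau=\max_w\tau_w$. If $\tau=0$, then $g$ is constant and has accuracy $1/C$. If there are at least $H$ heavy leaves, then $\Delta\ge1-(1-\tau_0)^H>1/2$, and nothing is certified. In the remaining case we use $\Delta\ge\tau$, so that (1) requires a gap of at least $2\tau$. Lemmas 3 and 4, with $P_y=p_y$ and $\eta=2\tau$, give the claim.

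**Exchangeable masks.** Let $t_j$ be the probability of keeping exactly $j$ leaves. Given $j$, the kept set is uniform. Let $p_y^{(j)}$ be the conditional class probabilities. Let $\Delta^{(j)}$ be the conditional probability of keeping some leaf from a fixed set of $\min\{\rho,n\}$ leaves. Then
$$\Delta=\sum_jt_j\Delta^{(j)},\qquad\Delta^{(j)}\ge1-(1-j/n)^\rho\ge j/n.$$
For $j>\tau_0n$ we have $2\Delta^{(j)}\ge1\ge p^{(j)}_y-p^{(j)}_{y'}$, so these terms can be dropped from both sides of (1). Define
$$P_y=\sum_{j\le\tau_0n}t_j\,p_y^{(j)},\qquad\bar\tau=\sum_{j\le\tau_0n}t_j\,j/n.$$
A certificate for $y$ then implies $P_y-P_{y'}>2\bar\tau$ for all $y'\ne y$. If $\bar\tau=0$, the scores $P_y$ are constant, and at most one class is ever certified. So assume $\bar\tau>0$.

Fix $j\le\tau_0n$ and keep each leaf independently with probability $j/n$. Let $F$ be zero if fewer than $j$ leaves are kept. Otherwise, let $F$ be the average of $\mathbb P(f=y)-\mathbb P(f=y')$ over all $j$-subsets of the kept leaves, with the other leaves masked. The smoothing of $F$ equals
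$$\mathbb P\big(\mathrm{Bin}(n,j/n)\ge j\big)\cdot\big(p_y^{(j)}-p_{y'}^{(j)}\big).$$
The first factor is at least $1/2$, since an integer mean of a binomial distribution is a median (Kaas and Buhrman, 1980). By Proposition 2, $p_y^{(j)}-p_{y'}^{(j)}$ is $(2j/n)$-linear. Hence $P_y-P_{y'}$ is $2\bar\tau$-linear. Lemmas 2 and 4 with $\eta=2\bar\tau$ give the claim. ∎

### B.3 Proof of Theorem 2(b)

Let $\rho\ge H\triangleq\lceil8\tau_0^{-2}\log(4N)\rceil$ and $\tau=\max_w\tau_w$. Call a randomized base classifier $\tilde f$ *plausible at $x$* if its class probabilities satisfy $\tilde p_{y}(x)\ge(1-\frac1{2N})p_{y}(x)$ for all $y$. Call $(x,y)$ *safe* if the smoothed version of every such $\tilde f$ predicts $y$ on all of $B_\rho(x)$.

Under a plausible $\tilde f$, every sequence of $N$ votes is at least $(1-\frac1{2N})^N\ge\frac12$ times as likely as under $f$. So if $(x,y)$ is not safe, the certifier run with $f$ outputs $y$ at $x$ with probability at most $2\alpha$. It remains to bound the probability that $(X,\sigma_v)$ is safe.

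A safe pair has $g(x)=y$, because $f$ itself is plausible. If $\tau=0$, then $g$ is constant and we are done. So let $\tau>0$, and let $(x,y)$ be safe. By the triangle inequality, each leaf $w$ has a value $x'_w$ and a set $\mathcal A_w$ with
$$K_w(x'_w)(\mathcal A_w)-K_w(x_w)(\mathcal A_w)\ge\tau_w/2.$$

**There are fewer than $H$ heavy leaves.** Suppose not, and obtain $x'\in B_\rho(x)$ by changing $H$ heavy leaves to their values $x'_w$. For a noisy input $z$, count those among them with $z_w\in\mathcal A_w$. The means of this count under $\phi(x)$ and $\phi(x')$ differ by at least $H\tau_0/2$. By Hoeffding's inequality, thresholding at the midpoint gives a test whose two error probabilities are at most $e^{-H\tau_0^2/8}\le1/(4N)$.

Let $\tilde f$ output a fixed $y'\ne y$ when the test indicates $x'$, and otherwise draw a class from $p(x)$. Then $\tilde f$ is plausible at $x$, but $\tilde p_{y'}(x')\ge3/4$. This contradicts safety.

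**The gap is at least $\tau/(2C)$.** Fix $y'\ne y$ and a leaf $w$ with $\tau_w=\tau$. Put $\zeta(z)=\mathbf 1[z_w\in\mathcal A_w]-K_w(x_w)(\mathcal A_w)\in[-1,1]$. On input $z$, let $\tilde f$ output

- $y$ with probability $p_y(x)-p_{y'}(x)\zeta(z)$,
- $y'$ with probability $p_{y'}(x)(1+\zeta(z))$,
- every other class with its probability under $p(x)$.

These numbers are nonnegative because $p_y(x)\ge p_{y'}(x)$, and $\tilde p(x)=p(x)$. After changing $x_w$ to $x'_w$, the lead of $y$ over $y'$ is at most $p_y(x)-(1+\tau)p_{y'}(x)$. Safety forces this to be nonnegative. Hence
$$p_y(x)-p_{y'}(x)\ge\frac{\tau}{1+\tau}\,p_y(x)\ge\frac{\tau}{2C}.$$

So either no pair is safe, or Lemmas 3 and 4 apply with $\eta=\tau/(2C)$. In both cases $(X,\sigma_v)$ is safe with probability at most $1/C+c\log(2N)e^{-k/c}$. ∎

## C Proofs of Section 4

Under interception smoothing, let $Z$ consist of the component of $v$ and the features of its non-ablated leaves at depth $k$.

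**Lemma 5.** *Suppose the laws of $Z$ given $\sigma_v=a$ and given $\sigma_v=b$ have total variation distance at least $\kappa$. Then a $k$-layer GNN with randomized readout has certified accuracy at least $(1+\kappa/2)/C$ at every radius $\rho\le\kappa/(16\Delta_1)$, even if (1) is required to hold with slack $\kappa/8$.*

*Proof.* Run belief propagation. A non-ablated leaf sends the indicator vector of its feature, and an ablated leaf sends $\mathbf 1$. An inner node sends $h_u(y)=\prod_i(Mh_i)(y)$, where $i$ ranges over the children joined to it by surviving edges. Then $h_v(y)$ is proportional to the likelihood of $Z$ given $\sigma_v=y$.

Let $f_0=\mathbf 1[h_v(a)>h_v(b)]$ and $G(x)=\mathbb E[f_0\mid X=x]$. Then $\mathbb E_aG-\mathbb E_bG\ge\kappa$. Since $0\le G\le1$,
$$\int_0^1\Big[\mathbb P_a\big(G>t+\tfrac\kappa4\big)+\mathbb P_b\big(G<t-\tfrac\kappa4\big)\Big]dt\ \ge\ \big(\mathbb E_aG-\tfrac\kappa4\big)+\big(1-\mathbb E_bG-\tfrac\kappa4\big)\ \ge\ 1+\tfrac\kappa2.$$
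Choose $t$ for which the integrand is at least $1+\kappa/2$. Let the readout output $a$ with probability $(1+f_0-t)/2$, and $b$ otherwise. Then class $a$ leads class $b$ by exactly $G(x)-t$. On each of the two events in the integrand, the correct class leads by more than $\kappa/4$, while $2\Delta\le2\rho\Delta_1\le\kappa/8$. ∎

**Proof of Proposition 1.** We use the classical second-moment argument. Let $M\psi=\omega\psi$ with $|\omega|=\lambda$ and $\|\psi\|_\infty=1$, where $\psi$ may be complex. As $\lambda<1$, there are $a,b$ with $\psi(a)\ne\psi(b)$. Put $q=(d\lambda^2)^{-k}$ and
$$Y=\frac1{q\,(d\omega)^k}\sum_{w\text{ not ablated}}\psi(X_w).$$
Then $\mathbb E_yY=\psi(y)$. At most $d^{2k-j}$ ordered pairs of leaves have their lowest common ancestor at depth $j<k$. Each such pair satisfies $|\mathbb E_y\psi(X_w)\overline{\psi(X_{w'})}|\le\lambda^{2(k-j)}$. Including the diagonal terms,
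$$\mathbb E_y|Y|^2\le\frac{1}{q\,(d\lambda^2)^k}+\sum_{j<k}(d\lambda^2)^{-j}\le c.$$
Let $\kappa'$ be the total variation distance between the laws of $Z$ given $a$ and given $b$. By Cauchy–Schwarz, $|\psi(a)-\psi(b)|^2\le2\kappa'(\mathbb E_a|Y|^2+\mathbb E_b|Y|^2)$. Thus $\kappa'\ge1/c$, and Lemma 5 applies with $\Delta_1=q$. ∎

**Proof of Theorem 3.** Generate the broadcast process for $M_s$ by declaring each edge open with probability $s$. Open edges use $M$, and closed edges draw a fresh label from $\pi$. Given the root label, the open component of $v$, with its labels at depth $k$, has the same law as $Z$.

Given this component and these labels, the remaining leaves can be sampled without knowing $\sigma_v$, because each lies below a fresh draw. So the leaves of the $M_s$ process can be simulated from $Z$. By data processing, there are $a,b$ for which the laws of $Z$ have total variation distance at least $\kappa(M_s)$. Apply Lemma 5 with $\Delta_1=s^k$. The statement about interior points holds because $M_s\to M$ as $s\to1$. ∎

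## D Proofs of Section 6

**Proof of Corollary 1.** For a Potts matrix, $M_s$ is the Potts matrix with parameter $s\lambda$. Take $s=1/b$ in Theorem 3. In item 1 we have $s\lambda>\lambda^+$. In item 2 we have $ds\lambda>1$, so $M_s$ is reconstructible for large $C$.

For item 3, use the coupling of Appendix A with root labels $(y,1)$. A disagreement passes to a child with probability $\lambda$, so $X$ and $X'$ differ in at most $(d\lambda)^k$ leaves in expectation. For any classifier $g$, Markov's inequality gives
$$\mathbb P_y\big(g\equiv y\text{ on }B_\rho(X)\big)\le\mathbb P_1\big(g(X)=y\big)+(d\lambda)^k/\rho.$$
Average over $y$. ∎

**Proof of Theorem 4.** Choose $d>20$ with $d^\varepsilon\ge20$, and a prime $Q>\max\{d,10^6\}$. The labels are the $C=Q^2$ pairs in $\mathbb F_Q^2$. We read $(a,b)$ both as a point and as the line $t\mapsto at+b$. Let $M_0$ send $(a,b)$ to a uniformly random point $(t,at+b)$ on its line, and put
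$$M=(1-10^{-4})M_0+10^{-4}\,\mathbf 1\mathbf 1^\top/Q^2.$$

*The matrix is below the threshold.* Each point lies on $Q$ lines, so $M_0$ is doubly stochastic. Lines of different slopes meet once, and distinct parallel lines do not meet. Therefore $Q^2M_0M_0^\top=QI+\mathbf 1\mathbf 1^\top-\Lambda$, where $\Lambda$ is the positive semidefinite indicator matrix of equal slopes. So $M_0$ has norm at most $Q^{-1/2}$ on $\mathbf 1^\perp$, and $d\lambda^2\le d/Q<1$.

*The GNN.* Keep each edge with probability $20/d$, and let $p_a=0$. Leaves send their features. Each inner node reads the received messages as points and outputs a line containing as many of them as possible, counted with multiplicity.

We claim that, given its own label, every node outputs that label with probability at least $1-10^{-3}$. This is clear for leaves. Assume it for the children of $u$. Call a child *faulty* if its edge survives and either its label came from the uniform part of $M$ or its message is wrong. Given $\sigma_u$, the children are independent. Consider three events.

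1. At most three edges survive. By the Chernoff bound, this has probability at most $e^{-20}(20e/3)^3<2\cdot10^{-5}$.
2. At least two children are faulty. This has probability at most $\frac12(20\cdot1.1\cdot10^{-3})^2<3\cdot10^{-4}$.
3. Two surviving children drawn from $M_0$ have the same label. This has probability at most $200/Q<2\cdot10^{-4}$.

If none of them occurs, the true line contains at least three messages. Every other line contains at most one non-faulty and one faulty message. So $u$ outputs its label, which proves the claim.

*The certificate.* By Markov's inequality, $p_{\sigma_v}(X)\ge0.9$ with probability at least $0.99$. The gap is then at least $0.8$. For $\rho\le n^{1-\varepsilon}/4$ we have $2\Delta\le2\rho\,(20/d)^k\le1/2$. So (1) holds with slack at least $0.3$. ∎
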